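\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}

\newcommand{\N}{\mathcal{N}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\FA}{\mathsf{FA}}
\newcommand{\A}{\mathcal{A}}

\title{Non-obvious Manipulability against Informed Agents\\ in Hedonic Games with Friends Appreciation Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strategyproof mechanism resists an agent who knows all the other declarations. A non-obviously manipulable (NOM) mechanism resists an agent who knows none of them and compares only best and worst cases. In Hedonic Games with Friends Appreciation ($\FA$) preferences, NOM is compatible with maximum social welfare, while the best known deterministic strategyproof mechanism loses a factor linear in the number $n$ of agents.

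We study the range between the two notions. A mechanism is $h$-NOM if it stays NOM for an agent who knows all but $h$ of the other declarations, so $0$-NOM is strategyproofness. We show that one hidden declaration is enough for a constant approximation, by a deterministic polynomial-time mechanism. If $h=\omega(\log n)$, the requirement is asymptotically free: every deterministic algorithm with constant ratio $\alpha$ can be turned, with polynomial overhead, into an $h$-NOM mechanism with ratio $\alpha+o(1)$. On the negative side, for fixed $h$ every deterministic $h$-NOM mechanism has ratio at least $1+\frac{1}{2h+1}-o(1)$.

For $h=0$ we obtain a constant ratio on friendship graphs of bounded average degree. Whether a deterministic strategyproof mechanism can have a constant ratio on all graphs remains open.
\end{abstract}

\section{Introduction}

In a Hedonic Game~\cite{DG80}, a set of agents has to be split into coalitions, and each agent cares only about who is in her own coalition. One of the basic classes is given by \emph{friends appreciation} ($\FA$) preferences~\cite{DBHS06}. Here an agent wants as many friends as possible and, subject to that, as few enemies as possible. Friendships are private information, so a designer who wants high social welfare must also discourage lying.

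Flammini, Kodric and Varricchio~\cite{FKV22} studied \emph{strategyproof} (SP) mechanisms for this problem. They obtained a randomized $4$-approximation, but for deterministic mechanisms they left a gap between a lower bound of $2$ and an upper bound of $n$. Flammini, Fomenko and Varricchio~\cite{FFV25} then turned to \emph{non-obvious manipulability} (NOM)~\cite{TM20}, which only asks that no lie improve the best or the worst possible outcome. They proved that an optimal NOM mechanism exists, that the optimum is NP-hard to compute, and that a NOM $(4+o(1))$-approximation can be computed in polynomial time.

The argument for NOM is that a successful lie needs information about the others. However, the definition covers only an agent with no information at all, since best and worst cases range over all the declarations of all the other agents. The proofs in~\cite{FFV25} use this freedom fully, by redesigning the entire friendship graph around the manipulator. In a social network, much of that graph may be known to her. This raises the question of how much must stay hidden for good welfare to be attainable.

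\paragraph{Our Contribution.}
We call a mechanism \emph{$h$-NOM} if the NOM conditions hold whenever all but $h$ of the other declarations are fixed. The mechanism does not know which declarations are hidden, and they may differ from one agent to another. The case $h=n-1$ is NOM and the case $h=0$ is SP. We prove the following for deterministic mechanisms.

\begin{itemize}
\item Any algorithm can be made $h$-NOM at the cost of an $O((\log n/h)^{1/4})$ fraction of the optimum, provided $h$ is at least a large constant times $\log n$ (Theorem~\ref{thm:blackbox}). Thus both welfare guarantees of~\cite{FFV25} survive, up to $o(1)$, when only $\omega(\log n)$ declarations are hidden instead of all $n-1$.
\item For fixed $h$, the ratio is at least $1+\frac1{2h+1}-o(1)$. For $n\ge 8$ and $h<n/4-1$, no optimal mechanism is $h$-NOM (Theorem~\ref{thm:lower}).
\item There is a polynomial-time $1$-NOM mechanism with a constant ratio (Theorem~\ref{thm:one}). Hence a constant ratio is possible at every level of the hierarchy except, perhaps, SP itself. The constant is very large, and we have not optimized it.
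\item There is an SP mechanism with ratio $O(1+f/n)$, where $f$ is the number of friendships (Theorem~\ref{thm:sp}).
\end{itemize}

We do not close the gap of~\cite{FKV22} for SP mechanisms on arbitrary graphs. Also, $h$-NOM concerns best and worst cases only, as NOM does. Our proofs realize these cases through specially chosen declarations of the hidden agents, and say nothing about how likely those are.

The main difficulty is that the known part of the graph is arbitrary, and it may make the outcomes that reward or punish an agent too costly. A mechanism has to reject such outcomes beyond some threshold, and an informed agent may be able to move the instance across that threshold. We choose thresholds so that crossing one never improves her best or her worst case.

\paragraph{Related Work.}
After~\cite{FFV25}, NOM was studied for additively separable and fractional Hedonic Games~\cite{FeFV} and for group activity selection~\cite{FV26}. Ferraioli, Fomenko and Varricchio~\cite{FeFV} observe that a mechanism is NOM if the set of coalitions an agent can obtain does not depend on her declaration. Our proofs follow this idea, but reproduce only the coalitions that matter for the extreme cases. Psomas and Verma~\cite{PV22} gave a black-box reduction to NOM in fair division, which overrides an algorithm on special profiles. Theorem~\ref{thm:blackbox} has the same form. Selecting an agent by a sum modulo $n$ is a standard device of implementation theory~\cite{Sai88}.

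Manipulation under partial information was studied in voting by Conitzer, Walsh and Xia~\cite{CWX11}. The idea of grading a mechanism by the number of agents that a manipulator must know is due to Hartman, Segal-Halevi and Tao~\cite{HST25}; see also~\cite{OneShort}. Their \emph{RAT-degree} is based on safe manipulations, which sometimes help and never hurt~\cite{BST23}. We apply the same grading to obvious manipulations. The two requirements differ: an optimal RAT-degree need not imply even NOM~\cite{Yos26}.

\section{Preliminaries}

\paragraph{Hedonic Games and Friends Appreciation preferences.}
Let $\N=\{1,\dots,n\}$ be the set of agents. An \emph{outcome} is a partition $\pi$ of $\N$, and $\pi(i)$ is the coalition containing $i$. Agent $i$ has a set of friends $F_i\subseteq\N\setminus\{i\}$ and regards all other agents as enemies. As in~\cite{FKV22,FFV25}, her utility for a coalition $C\ni i$ is
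\[
u_i(C)=|C\cap F_i|-\tfrac1n\,|C\setminus (F_i\cup\{i\})|,
\]
and $u_i(\pi)=u_i(\pi(i))$. She thus prefers more friends and, among coalitions with equally many friends, smaller ones. Her utility is negative exactly when she is not alone and has no friend in her coalition.

\paragraph{Graph Representation.}
An instance is a directed graph $G$ on $\N$, with an arc $(i,j)$ whenever $j\in F_i$. We write $f$ for the number of arcs and $f(C)$ for the number of arcs inside $C$. An arc is \emph{cut} by an outcome if its endpoints lie in different coalitions. Components are always weakly connected components, and an agent is \emph{isolated} if no arc touches her.

\paragraph{Social Welfare and Optimum.}
The social welfare of $\pi$ is $\SW(\pi)=\sum_i u_i(\pi)$, and $\opt$ is its maximum. A coalition $C$ contributes
\begin{equation}\label{eq:sw}
\SW(C)=\Bigl(1+\frac1n\Bigr)f(C)-\frac{|C|(|C|-1)}{n}.
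\end{equation}
In particular, $\SW(\pi)$ is at least the number of uncut arcs minus $n-1$. An algorithm has \emph{ratio} $\alpha$ if its welfare is at least $\opt/\alpha$ on every instance.

\paragraph{Manipulations by Informed Agents.}
Each agent declares a set of friends, and a \emph{mechanism} maps the declared graph to an outcome. Mechanisms and algorithms are deterministic unless stated otherwise.

A \emph{view} of agent $i$ consists of a set $U\subseteq\N\setminus\{i\}$ of \emph{hidden} agents and of a declaration for each agent outside $U\cup\{i\}$. The latter agents are \emph{known}. Given a mechanism and a view, let $\Pi(d)$ be the set of outcomes returned when $i$ declares $d$ and the hidden declarations vary. We call these outcomes \emph{attainable with $d$}. We write $G^d$ for the graph in which $i$ declares $d$, the known agents declare as in the view, and the hidden agents declare no friends.

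\begin{definition}
Let $0\le h\le n-1$. A mechanism is \emph{$h$-NOM} if, for every agent $i$, every view of $i$ with $h$ hidden agents, every true set of friends $t$ and every declaration $d$, the following hold, with $u_i$ computed according to $t$.

\smallskip
\noindent\textbf{Condition 1:} $\max_{\pi\in\Pi(t)}u_i(\pi)\ \ge\ \max_{\pi\in\Pi(d)}u_i(\pi)$.

\smallskip
\noindent\textbf{Condition 2:} $\min_{\pi\in\Pi(t)}u_i(\pi)\ \ge\ \min_{\pi\in\Pi(d)}u_i(\pi)$.
\end{definition}

Taking the maximum or the minimum over one more declaration preserves both inequalities. Therefore
\[
\text{SP}=0\text{-NOM}\ \Rightarrow\ 1\text{-NOM}\ \Rightarrow\ \cdots\ \Rightarrow\ (n-1)\text{-NOM}=\text{NOM}.
\]

\subsection{Preliminary Results}

The mechanism that returns the components of $G$ is SP and has ratio $n$~\cite{FKV22}. We need two related facts.

\begin{lemma}\label{lem:basic}
If $C$ is weakly connected, then $\SW(C)\ge f(C)\bigl(1-\frac{|C|-1}{n}\bigr)$. Moreover, $f/5\le\opt\le f$.
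\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq:sw} and $f(C)\ge |C|-1$. Clearly $\opt\le f$. If all components have at most $\lfloor n/2\rfloor+1$ agents, they give welfare at least $f/2$. Otherwise there is a connected set of exactly $\lfloor n/2\rfloor+1$ agents, which shows $\opt\ge\lfloor n/2\rfloor\lceil n/2\rceil/n\ge (n-1)/4$. The grand coalition then gives $f\le\opt+n-1\le5\,\opt$.
\end{proof}

\begin{observation}\label{obs:refine}
Let $C$ be the component of $i$, and let $t\subseteq C\setminus\{i\}$. If $i$ changes her declaration to $t$, then every new component is contained in an old one. Her new component contains $t$ and is contained in $C$.
\end{observation}

Our two main mechanisms use an integer threshold $c$. An agent is \emph{heavy} if she declares at least $c$ friends. A heavy agent is \emph{stranded} in an outcome if she is not alone and her coalition contains none of her declared friends. For $X\subseteq\N$, we write $[X]$ for the outcome in which $X$ is a coalition and all other agents are alone.

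\section{An almost optimal mechanism with few hidden declarations}

Let $\A$ be any algorithm that returns an outcome. Let $\varepsilon\in(0,1/10]$ be rational, and assume
\begin{equation}\label{eq:h}
28\,\varepsilon^{-4}\ln n\le h\le n-1, \qquad n\ge 2 .
\end{equation}
In this section, $K=\lceil\varepsilon n\rceil$ and $c=\lceil3\varepsilon^{-2}\ln n\rceil$. By~\eqref{eq:h} we have $n>h\ge7c/\varepsilon^2$, and hence
\[
3\le c<K\le n-c,\qquad \varepsilon n/2\le K-1,\qquad K\le2\varepsilon n .
\]

A \emph{proposal} is an outcome of the form $[X]$ with $|X|>n-c$, or of the form $\{X,\N\setminus X\}$ with $K\le|X|\le n-K$. A set $X$ defines at most one proposal. An outcome is \emph{safe} if nobody is stranded and at most $2cn$ of the arcs leaving heavy agents are cut.

We first show that the output of $\A$ can be cheaply modified so that nobody is stranded.

\begin{lemma}\label{lem:smooth}
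Suppose that $G$ has a component with at least $K$ agents. From any outcome $\pi_0$, one can compute in polynomial time an outcome $\pi$ such that:
\begin{enumerate}
\item $\SW(\pi)\ge\SW(\pi_0)-57\varepsilon f$;
\item every heavy agent has a friend in her coalition;
\item every coalition has size $1$, size $n$, or size between $K$ and $n-K$.
\end{enumerate}
\end{lemma}
\begin{proof}
If at least $K$ agents are isolated, let $V$ be the set of non-isolated agents. Otherwise let $V=\N$. Since $f\ge K-1$, we have $K\le|V|\le3f$. Make the agents outside $V$ singletons, which does not decrease the welfare. From now on we only change the partition of $V$.

\emph{Grouping.} While two parts have fewer than $K$ agents each, merge them. If one such part remains, merge it with any other part. Afterwards all parts have at least $K$ agents. Each of the two phases brings together at most $2K|V|$ new ordered pairs, so the welfare drops by at most $4K|V|/n\le24\varepsilon f$. Call the result $\pi_1$. It has $k\le1/\varepsilon$ parts in $V$, and $\SW(\pi_1)\ge-|V|\ge-3f$.

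\emph{Reassigning.} Independently, with probability $\varepsilon$, send each agent of $V$ to one of the $k$ parts chosen uniformly at random. A given ordered pair is affected with probability at most $2\varepsilon$. The absolute values of all ordered pairs in $V$ sum to at most $f+|V|^2/n\le4f$. Hence the expected loss of welfare is at most $8\varepsilon f$.

Let $b$ be the number of heavy agents with no friend in their part. Given the part of a heavy agent, each of her friends lands there independently with probability at least $\varepsilon/k\ge\varepsilon^2$. Thus $\mathbb{E}[b]\le ne^{-c\varepsilon^2}\le n^{-2}$. For $\Phi=\SW-6fb$ we get
\[
\mathbb{E}[\Phi]\ge\SW(\pi_1)-9\varepsilon f>-4f .
\]
The expectation of $\Phi$ can be computed exactly after the parts of any agents are fixed. So the method of conditional expectations~\cite{AS} finds an assignment with $\Phi\ge\mathbb{E}[\Phi]$. This assignment has $b=0$, because $b\ge1$ implies $\Phi\le-5f$. Its welfare is at least $\SW(\pi_1)-9\varepsilon f$.

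Finally, apply the grouping once more. This preserves property~2, and the total loss is at most $(24+9+24)\varepsilon f$. Property~3 holds because all parts of $V$ have at least $K$ agents, and $\N\setminus V$ is empty or has at least $K$ agents.
\end{proof}

\begin{mechanism}\label{mech:blackbox}
Execute the first step that returns an outcome.
\begin{enumerate}
\item If all components have fewer than $K$ agents, return the components.
\item Let $\ell\in\N$ be congruent to $\sum_{g\in\N}\sum_{x\in F_g}x$ modulo $n$. If $F_\ell\cup\{\ell\}$ defines a safe proposal and $f\ge3cn/\varepsilon$, return that proposal.
\item If $f\ge n/\varepsilon$, return $[\N]$.
\item Return the result of applying Lemma~\ref{lem:smooth} to $\A(G)$.
\end{enumerate}
\end{mechanism}

\begin{theorem}\label{thm:blackbox}
For $\varepsilon\in(0,1/10]$ and $h$ satisfying~\eqref{eq:h}, Mechanism~\ref{mech:blackbox} is $h$-NOM. It runs in polynomial time, apart from at most one call to $\A$, and its welfare is at least $\SW(\A(G))-300\,\varepsilon\cdot\opt$.
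\end{theorem}

To prove the theorem, we need to know which outcomes the hidden agents can bring about. Fix an agent $i$ and a view with $h$ hidden agents.

\begin{lemma}\label{lem:steer}
Every proposal that is safe in $G^d$ is attainable with $d$. In particular, if $|S|<c$, then $[\N\setminus S]$ is attainable with every declaration.
\end{lemma}
\begin{proof}
Let $\pi$ be the proposal, and set aside one hidden agent $j$. Every other hidden agent declares exactly the other members of her coalition in $\pi$. At most $c-1$ agents are alone in $\pi$, so at least $h-c$ of these agents declare $K-1$ or more friends. Let $\ell$ be one of them. Then $F_\ell\cup\{\ell\}$ defines $\pi$, Step~1 does not apply, and
\[
f\ge(h-c)(K-1)\ge\frac{6c}{\varepsilon^2}\cdot\frac{\varepsilon n}{2}=\frac{3cn}{\varepsilon}.
\]
Since $n\ge5$, every residue modulo $n$ is the sum of at most two distinct elements of $\N\setminus\{j\}$. So $j$ can make Step~2 select $\ell$ without being heavy. No hidden agent is stranded, and no heavy hidden agent has a cut arc. Hence $\pi$ is still safe, and it is returned.

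For the second claim, every heavy agent has a friend outside $S$, and at most $2cn$ arcs touch $S$. So $[\N\setminus S]$ is safe in every graph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blackbox}]
The running time is clear. Steps 1 and 3 give welfare at least $(1-\varepsilon)f$, by Lemma~\ref{lem:basic} and~\eqref{eq:sw}. A safe outcome cuts at most $2cn+(c-1)n$ arcs, so Step~2 gives at least $f-3cn\ge(1-\varepsilon)f$. Step~4 loses at most $57\varepsilon f$ with respect to $\A$. The welfare bound follows from $\SW(\A(G))\le f\le5\,\opt$.

All outcomes of Steps 2--4 are safe. For Step~4, this uses $f<n/\varepsilon\le2cn$. Now let $t$ be the true set of friends of $i$, and let $d$ be any declaration.

\emph{Condition 1.} Let $\pi\in\Pi(d)$ and $C=\pi(i)$. We find an outcome in $\Pi(t)$ that is at least as good for $i$. If $t\not\subseteq C$, take $[\N]$, which is attainable by Lemma~\ref{lem:steer}. So assume $t\subseteq C$.

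If $\pi$ comes from Step~1, keep the same hidden declarations and apply Observation~\ref{obs:refine}. If $C=\{i\}$, take $[\N\setminus\{i\}]$, and if $|C|>n-c$, take $[C]$.

In the remaining case, $K\le|C|\le n-K$ and every heavy agent has a friend in her coalition in $\pi$. Consider $\{C,\N\setminus C\}$. It is a coarsening of $\pi$, so it strands no known agent and cuts no further arc of a known agent. In $G^t$ it neither strands $i$ nor cuts any of her arcs. Hence it is safe in $G^t$, and attainable with $t$.

\emph{Condition 2.} Let $\pi\in\Pi(t)$. We find an outcome in $\Pi(d)$ that is at most as good for $i$. If $u_i(\pi)\ge0$, take $[\N\setminus\{i\}]$. Otherwise $i$ is not alone and has no friend in her coalition. Then $|t|<c$: in Step~1 this forces $t=\emptyset$, and the other steps strand nobody. By Lemma~\ref{lem:steer}, $[\N\setminus t]$ is attainable with $d$. It places $i$ with all her enemies and none of her friends, which is her worst coalition.
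\end{proof}

Letting $\varepsilon$ tend to zero gives the following.

\begin{corollary}
Let $h=\omega(\log n)$ and $h\le n-1$. Every algorithm with constant ratio $\alpha$ yields, with polynomial overhead, an $h$-NOM mechanism with ratio $\alpha+o(1)$. In particular, ratio $1+o(1)$ is possible with unbounded running time, and ratio $4+o(1)$ in polynomial time by using the algorithm of~\cite{FFV25}.
\end{corollary}

\section{Informed agents rule out optimality}

We next show that $h$ must grow for the ratio to approach $1$. For $h=0$, the bound below asymptotically recovers the lower bound of $2$ from~\cite{FKV22}.

\begin{theorem}\label{thm:lower}
Let $n\ge8$ and $0\le h<n/4-1$. Every deterministic $h$-NOM mechanism has ratio at least
\[
1+\frac{n-4h-4}{(2h+1)n+2h}\ >\ 1 .
\]
\end{theorem}
\begin{proof}
The bound is smaller than $2$, so consider a mechanism with ratio below $2$. Let an agent $z$ have no friends, and let $z$ be the only friend of everybody else. The grand coalition has welfare $(n-1)/n$, while $\opt\ge(n-1)/4$ as in Lemma~\ref{lem:basic}. Since $n\ge8$, some agent $i$ is separated from $z$ and has utility at most $0$.

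Give $i$ the view of this instance that hides a set $U$ of $h$ agents other than $i$ and $z$. Let her declare $d=\N\setminus\{i\}$. By Condition~2, for some hidden declarations her true utility is at most $0$, so she is again separated from $z$. We bound the ratio on this second instance.

Let $L=\N\setminus(U\cup\{i,z\})$, so that $|L|=n-h-2$. The arcs are $(i,z)$, the arcs $(i,g)$ and $(g,z)$ for $g\in L$, and $e\le hn$ arcs touching $U$. Put $D=(1+1/n)e\le h(n+1)$. Suppose that $a$ agents of $L$ are placed with $z$ and $b$ with $i$. At most $e+a+b$ arcs are uncut, so by~\eqref{eq:sw} the welfare is at most
\[
\Bigl(1+\frac1n\Bigr)(e+a+b)-\frac{a(a+1)+b(b+1)}{n}
=D+\Bigl(a-\frac{a^2}{n}\Bigr)+\Bigl(b-\frac{b^2}{n}\Bigr)\le D+\frac n2 .
\]
The grand coalition has welfare at least $D+(2|L|+1)-(n-1)=D+n-2h-2$. Hence the ratio is at least
\[
1+\frac{n/2-2h-2}{D+n/2}\ \ge\ 1+\frac{n-4h-4}{(2h+1)n+2h}. \qedhere
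\]
\end{proof}

\section{An approximation mechanism with one hidden declaration}

The proof of Lemma~\ref{lem:steer} relies on the hidden agents declaring enough friendships to make the cost of a proposal negligible. A single hidden agent cannot do so, and she may even have to stay outside the coalition that we want to form. Nevertheless, a constant ratio is possible.

\begin{theorem}\label{thm:one}
For $\FA$ preferences, there is a deterministic polynomial-time $1$-NOM mechanism whose ratio is bounded by an absolute constant.
\end{theorem}

For $n$ below a sufficiently large constant we return the components, which is SP and has ratio $n$. In the rest of the section $n$ is large, and we use the new parameters
\[
K=\lfloor n/20\rfloor\ge n/21,\qquad c=10^4,\qquad r=2c,\qquad B=3cn,\qquad q=\lceil\sqrt n\,\rceil .
\]

\paragraph{Reading a declaration.}
We regard the declaration of agent $g$ as a bit string indexed by $\N\setminus\{g\}$. It starts with a \emph{header} of $r$ blocks, each with positions numbered $0,\dots,q-1$. One \emph{flag} bit follows. The remaining positions are split into two halves, each of length at least $n/3$.

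Summing the numbers of the declared positions in each block, modulo $q$, gives a vector in $\mathbb{Z}_q^r$. The sum of these vectors over all agents is the \emph{signature} of the instance. Any one agent can produce any signature by declaring exactly one position per block. There are at least $n^c$ signatures. We assign distinct signatures to the sets $S\subseteq\N$ with $|S|<c$ and to the pairs $(\ell,x)\in\N^2$.

The flag selects one of the halves. We read it as a binary number, and take the $K$-subset of $\N\setminus\{g\}$ with that lexicographic rank, if there is one. This takes polynomial time~\cite{Cov73}. Let $D_g$ be this subset together with $g$. We call $g$ a \emph{proposer} if $D_g$ exists and $|F_g\cap D_g|\ge K/3$. A proposer \emph{offers} the sets $D_g\setminus\{x\}$ for $x\in D_g$. These have size $K$, and one of them excludes $g$ herself.

\begin{lemma}\label{lem:code}
Let $g\in D\subseteq\N$ with $|D|=K+1$. Every header can be completed to a declaration that makes $g$ a proposer with $D_g=D$.
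\end{lemma}
\begin{proof}
In the half containing more members of $D$, declare exactly those members. There are at least $(K-rq-1)/2\ge K/3$ of them. Write the rank of $D\setminus\{g\}$ in the other half and point the flag to it. The rank fits, since $\binom{n-1}{K}\le(en/K)^K\le 64^{n/20}<2^{n/3}$.
\end{proof}

\paragraph{Large and small outcomes.}
A \emph{large} outcome is $[\N\setminus S]$ with $|S|<c$. We accept it according to the weight
\[
W(S)=\sum_{g\notin S}\min\{|F_g\setminus S|,\,K/2\}.
\]
Each term is at least $|F_g\setminus S|/42$. Therefore
\begin{equation}\label{eq:dense}
W(S)\ge2n\quad\text{whenever at least $84n$ arcs avoid $S$.}
\end{equation}

A \emph{small} outcome is $[X]$ with $|X|=K$. We accept it according to the sum of the agents' \emph{charges}. The charge of $g$ in $[X]$ is
\begin{itemize}
\item $n$, if $g$ is stranded;
\item $0$, if $g\in X$ and $|F_g\cap X|\ge K/2$;
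\item $\max\{0,\gamma_g-r\}$ otherwise, where $\gamma_g$ is the number of cut arcs leaving $g$.
\end{itemize}
A charge lies in $[0,n]$ and depends only on $X$ and on the agent's own declaration. A stranded agent cannot raise her charge by lying. A member of $X$ who has all her friends, or $K/2$ of them, cannot lower hers.

The next lemma builds small outcomes that strand few agents.

\begin{lemma}\label{lem:greedy}
Let $S$ and $A$ be disjoint sets with $|S|<c$ and $|A|\le K$. One can compute in polynomial time a set $X$ of size $K$ with $A\subseteq X\subseteq\N\setminus S$ such that:
\begin{enumerate}
\item at most one agent of $X\setminus A$ is stranded in $[X]$;
\item $X$ contains all arcs that avoid $S$, or $f(X)\ge(K-|A|-1)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start from $X=A$ and add agents one at a time, stopping as soon as $|X|=K$. In each round, choose an arc $(a,b)$ that avoids $S$ and is not inside $X$. Add $a$ and then $b$, skipping either if already present. Then, as long as the last agent added is heavy and has no friend in $X$, add one of her friends outside $S$. Such a friend exists because $|S|<c$.

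A completed round strands none of the agents it adds. If it adds $p$ agents, it adds at least $\max\{1,p-1\}\ge p/2$ arcs. An interrupted round that adds $p$ agents adds at least $p-1$ arcs, and can strand only the last of them. If we run out of arcs, we fill $X$ with arbitrary agents outside $S$. All their friends lie in $S$, so they are not heavy.
\end{proof}

\begin{mechanism}\label{mech:one}
Execute the first step that returns an outcome.
\begin{enumerate}
\item If all components have at most $K/3$ agents, return the components.
\item If the signature names a set $S$ with $W(S)\ge2n$, return $[\N\setminus S]$.
\item If the signature names a pair $(\ell,x)$, where $\ell$ is a proposer and $x\in D_\ell$, let $X=D_\ell\setminus\{x\}$. Return $[X]$ if $f(X)\ge K/4$ and the charges of the agents other than $\ell$ sum to at most $B$.
\item If $W(\emptyset)\ge2n$, return $[\N]$.
\item Return $[X]$, where $X$ is given by Lemma~\ref{lem:greedy} with $S=A=\emptyset$.
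\end{enumerate}
\end{mechanism}

The mechanism runs in polynomial time. In Step~5 we have $K/3-1<f<84n$, by Step~1 and~\eqref{eq:dense}. So the outcome of Step~5 also satisfies $f(X)\ge K/4$, and the sum of all its charges is at most $f+n\le B$.

\begin{lemma}\label{lem:ratio}
Mechanism~\ref{mech:one} has a constant ratio.
\end{lemma}
\begin{proof}
It suffices to show that the welfare is $\Omega(f)$. For Step~1 this follows from Lemma~\ref{lem:basic}. Otherwise, let $a$ be the number of uncut arcs.

In a large outcome $a\ge W(S)\ge2n$. Its welfare is at least $a-n\ge a/2$, and $f\le a+2cn\le(c+1)a$.

In a small outcome $a\ge K/4\ge n/84$. Its welfare is at least $a-K^2/n\ge4a/5$. The members of $X$ with at least $K/2$ friends in $X$ have at most $42a$ arcs in total. The agent $\ell$ of Step~3 has fewer than $n$ arcs. Every other agent has at most $r$ more cut arcs than her charge. Hence $f\le43a+n+rn+B=O(a)$.
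\end{proof}

\paragraph{Attainable outcomes.}
Fix an agent $i$ and a view with one hidden agent $j$. Write $f^d$ and $W^d$ for the quantities $f$ and $W$ in $G^d$.

\begin{lemma}\label{lem:large}
Let $|S|<c$. The outcome $[\N\setminus S]$ is attainable with $d$ if and only if $W^d(S)\ge2n$ when $j\in S$, and $W^d(S)+K/2\ge2n$ when $j\notin S$. In particular, it is attainable if at least $84n$ arcs of $G^d$ avoid $S$, and hence if $f^d\ge(84+2|S|)n$.
\end{lemma}
\begin{proof}
The condition is necessary, since the outcome is returned only when $W(S)\ge2n$ and $j$ contributes at most $K/2$. Conversely, let $j$ declare everybody outside her header, and let her use the header to name $S$. Then Step~1 does not apply and Step~2 does. The last claim follows from~\eqref{eq:dense}.
\end{proof}

Call a set $X$ of size $K$ \emph{affordable for $d$} if, for the outcome $[X]$ in $G^d$, at least one of the following holds:
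\begin{enumerate}
\item[(a)] the charges of all agents sum to at most $B$;
\item[(b)] a known proposer $\ell$ offers $X$, and the charges of the agents other than $\ell$ sum to at most $B$.
\end{enumerate}

\begin{lemma}\label{lem:small}
Let $X$ be affordable for $d$.
\begin{enumerate}
\item If $j\in X$ or $f^d(X)\ge K/4$, then $[X]$ is attainable with $d$.
\item If $i\in X$, then some small outcome $[X']$ with $X'\supseteq\{i\}\cup(d\cap X)$ is attainable with $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first fix a proposer $\ell$ who offers $X$, and the part of $j$'s declaration outside her header. In case (a), let $\ell=j$. By Lemma~\ref{lem:code}, she can be a proposer with $D_j\supseteq X\cup\{j\}$.

In case (b), take the given $\ell$. Outside her header, $j$ declares the members of $X$ if $j\in X$, and nobody otherwise. Her header will contain $r$ friends. So either she belongs to $X$ and has at least $K/2$ friends there, or she is alone and has only $r$ arcs. Either way her charge is $0$.

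In both cases Step~1 does not apply, because $\ell$ has at least $K/3$ friends. The charges of the agents other than $\ell$ sum to at most $B$. With her header, $j$ can select any offer of $\ell$. If $j\in X$, or $\ell\in X$, or $f^d(X)\ge K/4$, then $X$ contains at least $K/4$ arcs and $[X]$ is attainable. This proves the first claim.

It remains to prove the second claim when $j,\ell\notin X$ and $f^d(X)<K/4$. Then $D_\ell=X\cup\{\ell\}$. More than half of the members of $X$ touch no arc inside $X$. Choose such a member $w\ne i$ and let $X'=D_\ell\setminus\{w\}$. Since $w\notin d$, we have $X'\supseteq\{i\}\cup(d\cap X)$.

The proposer has at least $K/3-1\ge K/4$ arcs inside $X'$. Nobody in $X\setminus\{w\}$ loses a friend, so their charges do not increase. The charges of the agents outside $D_\ell$ do not change. Finally, either $w$ was stranded and had charge $n$, or she has fewer than $c\le r$ friends and has charge $0$ in both outcomes. So Step~3 returns $[X']$ when the signature names $(\ell,w)$.
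\end{proof}

\begin{lemma}\label{lem:transfer}
Let a small outcome $[X]$ with $i\in X$ be attainable with $d$, and let $d'$ be another declaration. Then $X$ is affordable for $d'$ if the charge of $i$ under $d'$ is $0$, or if $i$ is stranded under $d$.
\end{lemma}
\begin{proof}
Consider a run that returns $[X]$. The charges sum to at most $B$, except possibly for the charge of one proposer $\ell$ who offers $X$. The charges of the known agents are the same in $G^{d'}$, where $j$ has charge $0$. So if $i$ has charge $0$ under $d'$, we get (b) when $\ell$ is a known agent, and (a) otherwise.

If $i$ is stranded under $d$, then $i\neq\ell$, because a proposer has friends in every set she offers. Her charge $n$ was therefore counted. It cannot increase under $d'$, and we conclude in the same way.
\end{proof}

\begin{lemma}\label{lem:alone}
With every declaration $d$, some outcome in which $i$ is alone is attainable.
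\end{lemma}
\begin{proof}
If $f^d\ge86n$, then $[\N\setminus\{i\}]$ is attainable by Lemma~\ref{lem:large}. Otherwise apply Lemma~\ref{lem:greedy} to $G^d$ with $S=\{i\}$ and $A=\{j\}$. The resulting set contains $j$ but not $i$, and the charges sum to at most $f^d+n\le B$. So Lemma~\ref{lem:small} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By Lemma~\ref{lem:ratio}, it remains to show that Mechanism~\ref{mech:one} is $1$-NOM. Let $t$ be the true set of friends of $i$, and let $d$ be any declaration.

\emph{Condition 1.} Let $\pi\in\Pi(d)$ and $C=\pi(i)$. We find an outcome in $\Pi(t)$ that is at least as good for $i$. If $C=\{i\}$, use Lemma~\ref{lem:alone}. If $\pi$ comes from Step~1 and $t\subseteq C$, use Observation~\ref{obs:refine}. We exclude these two situations and distinguish three cases.

\emph{Case 1: $|t\cap C|\ge K/2$.} Then $\pi$ does not come from Step~1. If $\pi$ is large, the truthful contribution of $i$ to the weight is the maximum possible, so $\pi\in\Pi(t)$ by Lemma~\ref{lem:large}. If $\pi$ is small, her truthful charge is $0$. By Lemmas~\ref{lem:transfer} and~\ref{lem:small}, she can truthfully obtain a coalition of the same size that contains $t\cap C$.

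\emph{Case 2: $|t\cap C|<K/2$ and $f^t<90n$.} Let $T$ consist of $t\cap C$ and, if $t\not\subseteq C$, one more member of $t$. Let $A$ consist of $T\cup\{i,j\}$, all heavy agents of $G^t$, and one friend of each heavy agent. Then
\[
|A|\le K/2+3+180n/c\le K .
\]
Extend $A$ to $X$ by applying Lemma~\ref{lem:greedy} to $G^t$ with $S=\emptyset$. Nobody is stranded, so the charges sum to at most $f^t\le B$. Since $j\in X$, Lemma~\ref{lem:small} gives $[X]\in\Pi(t)$. If $t\not\subseteq C$, then $i$ has more friends in $X$ than in $C$. If $t\subseteq C$, then $X$ contains $t$ as well, and $|X|=K\le|C|$.

\emph{Case 3: $|t\cap C|<K/2$ and $f^t\ge90n$.} By Lemma~\ref{lem:large}, $[\N]\in\Pi(t)$. So we may assume $t\subseteq C$, and then $|t|<K/2$. If $\pi$ is small, the truthful charge of $i$ is $0$ and we conclude as in Case~1.

If $\pi=[\N\setminus S]$ is large, let $S'$ consist of the $|S|$ agents outside $t\cup\{i\}$ that touch the fewest arcs of $G^t$. There are at least $n/2$ candidates, so at most $4cf^t/n\le f^t/15$ arcs touch $S'$. Hence at least $84n$ arcs avoid $S'$, and $[\N\setminus S']\in\Pi(t)$. This gives $i$ all her friends in a coalition of size $|C|$.

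\emph{Condition 2.} Let $\pi\in\Pi(t)$ and $C=\pi(i)$. We find an outcome in $\Pi(d)$ that is at most as good for $i$. If $u_i(\pi)\ge0$, use Lemma~\ref{lem:alone}. So assume that $|C|>1$ and $t\cap C=\emptyset$.

\emph{Case 1: $\pi$ is large.} The truthful contribution of $i$ to the weight is $0$. No declaration lowers it, so $\pi\in\Pi(d)$ by Lemma~\ref{lem:large}.

\emph{Case 2: $\pi$ is small and $|t|\ge c$.} Then $i$ is stranded under $t$, so $C$ is affordable for $d$ by Lemma~\ref{lem:transfer}. If $j\notin C$, all arcs inside $C$ in the truthful run leave known agents, and so $f^d(C)\ge K/4$. Whether or not $j\in C$, Lemma~\ref{lem:small} gives $\pi\in\Pi(d)$.

\emph{Case 3: $\pi$ is small and $|t|<c$, or $\pi$ comes from Step~1.} In the latter situation $t=\emptyset$. In both, $|t|<c$ and $|C|\le K$. If $[\N\setminus t]\in\Pi(d)$ we are done, since it gives $i$ her worst coalition. Otherwise $f^d<(84+2c)n$ by Lemma~\ref{lem:large}.

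Apply Lemma~\ref{lem:greedy} to $G^d$ with $S=t$ and $A=\{i,j\}\setminus t$, and let $X$ be the result. At most two agents are stranded, so the charges sum to at most $(86+2c)n\le B$. Thus $X$ is affordable for $d$.

If $j\notin t$, then $j\in X$. If $j\in t$, then $\pi$ is small and $j\notin C$. So $C$ contains at least $K/4$ arcs leaving known agents, and these arcs avoid $t$. By Lemma~\ref{lem:greedy}, it follows that $f^d(X)\ge K/4$. Either way, $[X]\in\Pi(d)$ by Lemma~\ref{lem:small}. This outcome places $i$ with no friend in a coalition of size $K\ge|C|$.
\end{proof}

\section{No hidden declarations}

For $h=0$ we have only a partial result. Returning the components gives welfare at least $f-n$, so that mechanism performs badly only on sparse graphs. We show that sparse graphs can be handled by another SP mechanism. Let $n\ge8$ and $K=\lfloor n/4\rfloor$.

\begin{mechanism}\label{mech:sp}
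Start from $X=\emptyset$ and scan the agents in increasing order. When an agent declares at least one friend, add her to $X$, and then add her friends in increasing order as long as $|X|<K$. If after her turn $|X|\ge K-1$, stop the scan and, if needed, add the first agent outside $X$ to reach size $K$. Return $[X]$.
\end{mechanism}

\begin{theorem}\label{thm:sp}
For $n\ge 8$, Mechanism~\ref{mech:sp} is SP and has welfare at least $\min\{f/2,(K-1)/4\}$. Its ratio on graphs with $f$ arcs is therefore $O(1+f/n)$.
\end{theorem}
\begin{proof}
If the scan is never stopped, then $X$ contains all arcs and $|X|\le\min\{2f,K\}$. The welfare is at least $f-|X|^2/n\ge f/2$. Otherwise, all members of $X$ but at most one touch an arc inside $X$. The welfare is then at least $(K-1)/2-K(K-1)/n\ge(K-1)/4$.

Now let $i$ have true friends $t$. If the scan stops before her turn, she has no influence. Otherwise at least two places are free at her turn. Suppose first that $t\cup\{i\}$ does not fit. Then she truthfully obtains at least one friend, and the best coalition of size at most $K$ that contains the current $X$. No lie does better.

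Suppose next that $t\cup\{i\}$ fits. If she ends up alone, then $t=\emptyset$ and she cannot improve. Otherwise she belongs to the final set $X$ together with all her friends. Any nonempty declaration puts her in the final set, so a profitable lie must produce a set $X'\supseteq t\cup\{i\}$ with $|X'|<|X|\le K$. In that run the scan is never stopped. Hence $|X'|\le K-2$, and $X'$ contains all arcs of the other agents. It also contains the true arcs of $i$. So the truthful scan is never stopped either, and $X\subseteq X'$, a contradiction.
\end{proof}

Both this mechanism and the components mechanism have nonnegative welfare. Choosing between them with one fair coin therefore gives a constant expected ratio on all graphs, and the result is SP for each outcome of the coin.

\section{Conclusions}

Under $\FA$ preferences, the welfare guarantees of NOM mechanisms need very little ignorance on the part of the agents. One hidden declaration allows a constant ratio in polynomial time. With $\omega(\log n)$ hidden declarations, any constant algorithmic ratio can be matched up to $o(1)$, while no fixed number of them allows a ratio tending to $1$. Since our mechanisms act through checksums and encoded declarations, these results also show how permissive best- and worst-case reasoning remains under almost complete information.

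The main open question is still whether a deterministic SP mechanism can have a constant ratio. By Theorem~\ref{thm:one}, a negative answer cannot follow from the $1$-NOM conditions. By Theorem~\ref{thm:sp}, it has to involve graphs of unbounded average degree. It is also open whether ratio $1+o(1)$ is possible for every $h$ tending to infinity, and what the best ratio is for $h=1$.

\end{document}
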